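\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Astar}{\mathcal A^\star}
\newcommand{\Cstar}{C^\star_\mu}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\Ou}{\mathcal O}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Optimal Balanced Sampling\\ in Stochastic Multi-objective Bandits}
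\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a multi-objective bandit, a learner may be asked to divide its pulls evenly among the unknown Pareto optimal arms. \citet{xu} measures the failure to do so by a KL divergence $\F_T$ and proves that $\E\F_T\ge(\Cstar-o(1))\log T/T$ for sub-Gaussian rewards. The policies in that work attain this rate with much larger coefficients in their bounds, and they need either the separation margin or the horizon. We give a policy that needs neither and attains the constant $\Cstar$ exactly, over the whole nonparametric sub-Gaussian class, with variance $o(1/T)$. Doubling its confidence level gives mean $(2\Cstar+o(1))\log T/T$ and variance $O(\log T/T^2)$, which improves the previous bound $O(\log^2T/T^2)$. Both the factor two and the order of this variance are optimal. Finally, when the Pareto set is unstable, one additional test gives expected unfairness $O(\omega_T\log T/T)$ for any prescribed $\omega_T\uparrow\infty$. This shows that the known $\omega(\log T/T)$ lower bound is sharp.
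\end{abstract}

\section{Introduction}

In multi-objective bandits each pull returns a vector of rewards, and an arm is worth playing if no other arm dominates it. Work on this model has mostly aimed at small Pareto regret \citep{drugan,guan,elahi} or at identifying the Pareto set \citep{auer,crepon}. A learner can meet either goal while dividing its pulls very unevenly among the Pareto optimal arms.

\citet{xu} addresses this with the unfairness $\F_T$, the KL divergence from the uniform law on the Pareto set to the empirical allocation. Under a positive separation margin $\eta_\mu$, that paper proves a lower bound with an explicit coefficient $\Cstar$ and analyzes two policies. Adaptive top-two sampling (ATT) needs a temperature exceeding a multiple of $\eta_\mu^{-2}$. Its evidence-gated variant (EG-ATT) needs the horizon and has a smaller variance bound. Improving the coefficients is left there as future work, and no upper bound is given when $\eta_\mu=0$.

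For scalar rewards, the corresponding constant is that of \citet{lai} and \citet{burnetas}. It is attained for bounded and moment-bounded rewards \citep{honda,agrawal} and under abstract concentration assumptions \citep{panda}. \citet{ramdas} characterizes the scalar models in which it can be attained. \citet{fragility} show that attaining it forces heavy regret tails, and that lighter tails cost proportionally more exploration. Central limit theorems are known for the regret of UCB and Thompson sampling \citep{typical}, and for sequential tests of a bounded mean \citep{deep}. Such limit theorems do not bound variances, which are sensitive to rare trajectories.

Three obstacles arise in our setting. The constant $\Cstar$ is defined by infima over all sub-Gaussian laws on $\mathbb R^d$ whose mean lies in a certain region. Neither the region nor this class of laws is convex in general. The region also has to be learned. Lastly, a sharp variance bound requires control of the pull counts from both sides, at the scale $\sqrt{\log T}$. We ask:
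\begin{center}
\emph{Can the constant $\Cstar$ be attained, and what exactly does a small variance cost?}
\end{center}

\paragraph{Main contributions.} We answer both questions with one anytime policy, indexed by a confidence exponent $\beta\ge1$. We prove that $T\F_T/\log T\to\beta\Cstar$ in $L^\beta$, together with a variance bound (Theorem~\ref{thm:main}) and an explicit finite-time bound (Theorem~\ref{thm:finite}). Table~\ref{tab} compares the guarantees. We then show that the factor $\beta$ is necessary (Theorem~\ref{thm:lower}) and that the variance order $\log T/T^2$ cannot be lowered (Theorem~\ref{thm:var}). Theorem~\ref{thm:zero} treats zero separation.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Policy & Must know & Coefficient of $\log T/T$ in $\E\F_T$ & $\Var(\F_T)$\\
\midrule
ATT \citep[Thm.~4.1]{xu} & a bound on $\eta_\mu$ & $O((K-m)\sigma^2/\eta_\mu^6)$ & $O(1/T)$\\
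EG-ATT \citep[Thm.~5.1]{xu} & $T$ & $O(K+K\sigma^2/\eta_\mu^2)$ & $O(\log^2T/T^2)$\\
This paper, $\beta=1$ & neither & exactly $\Cstar$ & $O(1/(T\log T))$\\
This paper, $\beta=2$ & neither & exactly $2\Cstar$ & $O(\log T/T^2)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for $K$ arms with means in $[0,1]^d$, of which $m$ are Pareto optimal. One always has $\Cstar\le2(K-m)\sigma^2/\eta_\mu^2$.}\label{tab}
\end{table}

Two lemmas carry the analysis. Lemma~\ref{lem:move} moves the mean of a sub-Gaussian law at a small KL cost while keeping its variance proxy. Lemma~\ref{lem:stat} uses a leave-one-out inequality to control the growth and fluctuations of an empirical KL projection onto a nonconvex class.

\section{Problem Formulation}

We use the model of \citet{xu}. Write $|x|$ for the maximum norm on $\mathbb R^d$, $\dist$ for the associated distance, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We set $\inf\varnothing=\infty$, $1/\infty=0$ and $1/0=\infty$. The learner knows $\sigma>0$ and a bounded box $\M=\prod_{r=1}^d[a_r,b_r]$ with $a_r<b_r$. For $E\subseteq\M$, let $\D(E)$ be the set of laws $Q$ on $\mathbb R^d$ that have some mean $x\in E$ and satisfy
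\[
\int e^{\lambda(y^{(r)}-x^{(r)})}\,Q(dy)\le e^{\sigma^2\lambda^2/2}\qquad(\lambda\in\mathbb R,\ r\in[d]).
\]
An instance consists of $K\ge2$ laws $P_i\in\D(\M)$ with means $\mu_i$. A subscript $\mu$ refers to the whole instance. Arm $i$ returns successive entries of an i.i.d.\ tape with law $P_i$, and the tapes are independent. Let $A_t$ be the arm pulled in round $t$, and let $N_i(t)$ count the pulls of $i$ in the first $t$ rounds.

Arm $j$ dominates arm $i$ if $\mu_j\ge\mu_i$ coordinatewise and $\mu_j\ne\mu_i$. Let $\Astar$ be the set of undominated arms, $m$ its size, and $B_T=\sum_{i\notin\Astar}N_i(T)$. The unfairness is
\[
\F_T=\frac1m\sum_{i\in\Astar}\log\frac{T}{mN_i(T)}.
\]
It satisfies $\F_T\ge B_T/T$, and $\F_T\le\log T$ whenever it is finite \citep[Lemma~2.1]{xu}. The gap of a dominated arm and the separation margin are
\[
\Delta_i=\max_{j\ne i}\min_r(\mu_j^{(r)}-\mu_i^{(r)}),\qquad
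\eta_\mu=\min\Big\{\min_{i\notin\Astar}\Delta_i,\ \min_{i\in\Astar}\min_{j\ne i}\max_r(\mu_i^{(r)}-\mu_j^{(r)})\Big\}.
\]
The maximum in $\Delta_i$ is attained in $\Astar$. We call an instance \emph{separated} if $\eta_\mu>0$. Throughout, we assume that at most one arm has mean equal to the top corner $b=(b_1,\dots,b_d)$. This is automatic for separated instances.

The cost of learning is governed by the region beyond the Pareto front,
\[
\Ou=\{x\in\M:\text{ for every }j\in[K]\text{ there is }r\text{ with }x^{(r)}>\mu_j^{(r)}\}.
\]
Only the constraints with $j\in\Astar$ matter here. For $i\notin\Astar$, put
\[
\rho_i=\dist(\mu_i,\Ou),\qquad \kappa_i=\inf_{Q\in\D(\Ou)}\KL(P_i\|Q),\qquad\text{and let}\quad \Cstar=\sum_{i\notin\Astar}\frac1{\kappa_i}.
\]
\citet{xu} uses instead $\kappa_i^{\rm KL}$, the infimum of $\KL(P_i\|Q)$ over those $Q\in\D(\M)$ whose substitution for $P_i$ gives a separated instance in which $i$ is Pareto optimal. The two definitions agree on separated instances.

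\begin{lemma}\label{lem:kappa}
Let $i\notin\Astar$.
\begin{enumerate}[label=(\alph*)]
\item Replacing $\Ou$ by any set with the same closure leaves $\kappa_i$ unchanged.
\item $\kappa_i\ge\rho_i^2/(2\sigma^2)\ge\Delta_i^2/(2\sigma^2)$, and $\kappa_i=0$ if and only if $\rho_i=0$.
\item If $\eta_\mu>0$, then $\kappa_i=\kappa_i^{\rm KL}$.
\end{enumerate}
\end{lemma}

A policy is \emph{uniformly fair} if $\E\F_T\le T^{-1+o(1)}$ on every separated instance. In our notation, Theorem~4.5 of \citet{xu} states that such a policy has
\begin{equation}\label{eq:xu}
\liminf_{T\to\infty}\frac{T\,\E_\mu\F_T}{\log T}\ge\Cstar\qquad\text{on every separated instance.}
\end{equation}

\section{Methodology}

If $\Astar$ were known, one would pull its least-sampled member, as \citet{xu} observes. We apply this rule to the arms that are still statistically plausible. Maintaining such a list by a minimum empirical divergence is the idea of DMED \citep{honda}. Computing the divergence on a slowly refining partition goes back to \citet{hoeffding} and \citet{barron}.

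For $k\ge1$, cut every axis of $\mathbb R^d$ at the points of $2^{-k}\mathbb Z\cap[-k,k]$ and form the product partition into half-open cells. Let $\Pi_n$ be the finest of these nested partitions with at most $\sqrt n$ cells, or $\{\mathbb R^d\}$ if there is none. For a finite partition $\Pi$ with $\#\Pi$ cells, write $D_\Pi(P\|Q)=\sum_{A\in\Pi}P(A)\log\frac{P(A)}{Q(A)}$. Let $\widehat P_{i,n}$ be the empirical law of the first $n$ rewards of arm $i$, and define
\[
L_{i,n}(E)=\inf_{Q\in\D(E)}n\,D_{\Pi_n}(\widehat P_{i,n}\|Q).
\]
The confidence level, the radius and the penalty are
\[
\ell_t=\beta\log(t\log^3t),\qquad c_t(n)=\sigma\sqrt{\frac{2(\ell_t+\log(4dn^2))}{n}},\qquad g(n)=(\sqrt n+2)\log(n+1).
\]
For $t\ge4$, the radius increases in $t$ and decreases in $n$.

After $t$ rounds, let $\widehat\mu_{t,j}$ be the empirical mean of arm $j$, and let $c_{t,j}=c_t(N_j(t))$. We say that coordinate $r$ of arm $j$ is \emph{flagged} if $N_j(t)\ge t/(2K)$ and $\widehat\mu_{t,j}^{(r)}+c_{t,j}\ge b_r$. Set
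\[
\theta_{t,j}^{(r)}=\begin{cases}b_r,&\text{if the coordinate is flagged},\\ \widehat\mu_{t,j}^{(r)}-c_{t,j},&\text{otherwise}.\end{cases}
\]
Flags are needed only to obtain the exact constant when a mean lies on an upper face of $\M$. When testing arm $i$, we estimate $\Ou$ by
\[
\Ou_{t,i}=\{x\in\M:\text{ for every }j\ne i\text{ there is }r\text{ with }x^{(r)}>\theta_{t,j}^{(r)}\}.
\]
Arm $i$ is \emph{active} at time $t$ if it passes both of the following tests:\footnote{The statistic in (T2) depends on the data through finitely many cell counts and through $\theta$, in which it is upper semicontinuous. The policy is therefore measurable.}
\begin{align}
\dist(\widehat\mu_{t,i},\Ou_{t,i})&\le3c_{t,i},\tag{T1}\\
L_{i,N_i(t)}(\Ou_{t,i})&\le\ell_t+g(N_i(t)).\tag{T2}
\end{align}

\begin{algorithm}[h]
\caption{Least-sampled active arm}\label{alg}
\begin{algorithmic}[1]
\Require $\beta\ge1$, proxy $\sigma$, box $\M$
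\State Take two rewards from each arm
\For{$t=2K,2K+1,\dots$}
\State Apply (T1) and (T2) to all arms; if no arm passes, treat all arms as active
\State In round $t+1$, pull an active arm with the smallest $N_i(t)$, breaking ties by index
\EndFor
\end{algorithmic}
\end{algorithm}

Test (T1) supplies the finite-time bound. It costs $O(K^2d)$ operations per round, because its left side equals
\[
\max\Big\{\dist(\widehat\mu_{t,i},\M),\ \max_{j\ne i}\ \min_{r:\,\theta^{(r)}_{t,j}<b_r}\big(\theta^{(r)}_{t,j}-\widehat\mu^{(r)}_{t,i}\big)\Big\}.
\]
Test (T2) supplies the exact constant. It is a convex problem for each fixed mean, but we make no claim about its overall computational cost.

\section{Theoretical Guarantee}

We state the upper bounds first and the matching lower bounds afterwards. All proofs are in Appendix~\ref{app}.

\subsection{Upper Bound}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with $\beta\ge1$ on an instance with $\Cstar<\infty$, for example any separated instance. Then
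\begin{equation}\label{eq:main}
\frac{T\F_T}{\log T}\longrightarrow\beta\Cstar\quad\text{in }L^\beta,\qquad\quad
\Var_\mu(\F_T)=O\Big(\frac{\log T}{T^2}+\frac1{T^\beta\log T}\Big),
\end{equation}
where the implied constant depends on the instance and on $\beta$. Moreover, $\E_\mu N_i(T)/\log T\to\beta/\kappa_i$ for every $i\notin\Astar$.
\end{theorem}

With $\beta=1$, the lower bound \eqref{eq:xu} is thus attained with equality on every separated instance. The hypothesis is weaker than separation. For example, it allows Pareto optimal arms with equal means.

For a nonasymptotic statement, define
\[
\Lambda_t=\ell_t+\log(4dt^2),\qquad \xi_t=4\sigma\sqrt{K\Lambda_t/t},\qquad H_T=K+72\sigma^2\Lambda_T\sum_{i\notin\Astar}\Delta_i^{-2}.
\]
Let $t_1\ge2K$ be the least integer such that $\xi_t\le\eta_\mu$ for all $t\ge t_1$.

\begin{theorem}[Finite-time bound]\label{thm:finite}
On a separated instance, for every $T\ge\max\{2Kt_1,4H_T\}$,
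\[
\|\F_T\|_\beta\le\frac{2H_T+2t_1+6K^2}{T}.
\]
The same bound holds if (T2) is omitted from the algorithm.
\end{theorem}

Up to logarithmic factors, $t_1$ is of order $K(1+\sigma^2/\eta_\mu^2)$, so the bound applies from a horizon of order $K^2(1+\sigma^2/\eta_\mu^2)$. The horizon required for ATT exceeds $(K+K\sigma^2/\eta_\mu^2)^8$.

In outline, the proof of Theorem~\ref{thm:main} runs as follows. After a random time with a finite $\beta$th moment, every Pareto optimal arm stays active. Their counts then come to differ by at most one, and $T\F_T$ is essentially $B_T$. These arms are sampled linearly often, so $\Ou_{t,i}$ approaches $\Ou$ quickly, and Lemma~\ref{lem:move} lets us replace one region by the other. By Lemma~\ref{lem:stat}, $L_{i,n}(\Ou)$ grows at rate $\kappa_i$ with fluctuations of order $\sqrt n$. Hence $N_i(T)$ is typically within $O(\sqrt{\log T})$ of a deterministic number asymptotic to $\ell_T/\kappa_i$.

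\subsubsection{Implications for Pareto regret}

The Pareto regret is $R_T^{\rm P}=\sum_{i\notin\Astar}\Delta_iN_i(T)$. Theorem~\ref{thm:main} and Lemma~\ref{lem:kappa}(b) immediately give its coefficient.

\begin{corollary}
With $\beta=1$, on every separated instance,
\[
\lim_{T\to\infty}\frac{\E_\mu R^{\rm P}_T}{\log T}=\sum_{i\notin\Astar}\frac{\Delta_i}{\kappa_i}\le\sum_{i\notin\Astar}\frac{2\sigma^2}{\Delta_i}.
\]
\end{corollary}

By Theorem~\ref{thm:lower} below, no uniformly fair policy has a smaller coefficient.

\subsection{Information-theoretic Lower Bounds}

\subsubsection{Positive Pareto separation}

A larger $\beta$ makes badly unfair trajectories rarer. The next definition records this property.

\begin{definition}
A policy is \emph{$\beta$-reliable} on an instance if $\Prob(\F_T\ge c)\le T^{-\beta+o(1)}$ for every $c>0$.
\end{definition}

By the inequalities of Markov and Chebyshev, this holds if $\|\F_T\|_\beta\le T^{-1+o(1)}$. It also holds if $\E\F_T\to0$ and $\Var(\F_T)\le T^{-\beta+o(1)}$. The following extension of \eqref{eq:xu} adapts the tail trade-off of \citet{fragility} to unfairness.

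\begin{theorem}\label{thm:lower}
Let $\beta\ge1$. If a policy is $\beta$-reliable on all separated instances, then on each of them
\[
\liminf_{T\to\infty}\frac{\E_\mu N_i(T)}{\log T}\ge\frac\beta{\kappa_i}\quad(i\notin\Astar),\qquad
\liminf_{T\to\infty}\frac{T\,\E_\mu\F_T}{\log T}\ge\beta\Cstar .
\]
If it is $\beta$-reliable on all instances, these bounds hold on all instances.
\end{theorem}

So for every $\beta\ge1$, Algorithm~\ref{alg} has the optimal leading term of $\|\F_T\|_\beta$ among $\beta$-reliable policies.

\subsubsection{Zero Pareto separation}

By Lemma~\ref{lem:kappa}(b), $\Cstar=\infty$ exactly when the mean of some dominated arm lies in the closure of $\Ou$. For one such instance, \citet[Theorem~4.7]{xu} proves that every uniformly fair policy has $T\E\F_T/\log T\to\infty$. We show that this divergence can be made as slow as we like.

Fix a nondecreasing sequence $\omega_t\to\infty$. Decreasing it if necessary, assume that $\omega_t\le\log t$. We add a third requirement for arm $i$ to be active.
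\begin{quote}
(T3) There is no $j\ne i$ such that $\min\{N_i(t),N_j(t)\}\ge\omega_t\log t$,
\[
\min_r(\widehat\mu^{(r)}_{t,j}-\widehat\mu^{(r)}_{t,i})>-(c_{t,i}+c_{t,j}),\quad\text{and}\quad\max_r(\widehat\mu^{(r)}_{t,j}-\widehat\mu^{(r)}_{t,i})>c_{t,i}+c_{t,j}.
\]
\end{quote}
This test reads a difference that stays unresolved for long enough as a tie. Such shrinking tolerances are classical \citep{dembo}, and \citet{ashutosh} use slightly superlogarithmic exploration for robustness in scalar bandits.

\begin{theorem}\label{thm:zero}
With (T3) added, Algorithm~\ref{alg} satisfies $\|\F_T\|_\beta=O(\omega_T\log T/T)$ on every instance, and Theorem~\ref{thm:main} remains true.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives a dichotomy. A policy that is $1$-reliable everywhere can have $\E_\mu\F_T=O(\log T/T)$ at a given instance if and only if $\Cstar<\infty$.

\section{Variance Reduction}

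\subsection{Methodology}

To reduce the variance we only raise $\beta$. In \eqref{eq:main}, the term $1/(T^\beta\log T)$ comes from rare failures of the confidence bounds. The term $\log T/T^2$ comes from ordinary fluctuations in the counts of dominated arms. The first is negligible once $\beta=2$.

\subsection{Theoretical Guarantee}

Theorems~\ref{thm:main} and~\ref{thm:lower} together determine the price of a given variance exponent.

\begin{corollary}
Let $1\le\beta\le2$. Consider the policies with $\E\F_T\to0$ and $\Var(\F_T)\le T^{-\beta+o(1)}$ on all separated instances. On each such instance, the least value of $\liminf_T T\E_\mu\F_T/\log T$ among these policies is $\beta\Cstar$, and Algorithm~\ref{alg} attains it. For $\beta=2$, the algorithm has $\Var_\mu(\F_T)=O(\log T/T^2)$.
\end{corollary}

In particular, no policy can have both the coefficient $\Cstar$ and variance $O(T^{-1-\eps})$, with $\eps>0$ fixed, on all separated instances. When $\beta=2$ and $0<\Cstar<\infty$, a single run estimates $\E_\mu\F_T$ with relative standard error $O(1/\sqrt{\log T})$.

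It remains to see whether the last logarithm can be removed. Let $x_0$ be the center of $\M$, let $e=(1,\dots,1)$, and let $I=(0,\min_r(b_r-a_r)/2)$. For $\Delta\in I$, take two arms whose rewards are distributed as
\[
x_0+(\sigma Z-\Delta)e\qquad\text{and}\qquad x_0+\sigma Ze,\qquad Z\sim\mathcal N(0,1).
\]
This instance is separated. Lemma~\ref{lem:kappa}(b), together with the alternatives that shift arm~1 along $e$, gives $\Cstar=2\sigma^2/\Delta^2$. Write $v_T(\Delta)=T^2\Var_\Delta(\F_T)/\log T$.

\begin{theorem}[Variance lower bound]\label{thm:var}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If a uniformly fair policy has $\E_{\Delta'}\F_T=O(\log T/T)$ for some $\Delta'\in I$, then $\liminf_T\max_{[\Delta,\Delta']}v_T>0$ for some $\Delta\in(0,\Delta')$.
\item If a policy has $T\E_\Delta\F_T/\log T\to2\beta\sigma^2/\Delta^2$ for all $\Delta\in I$, then $\limsup_Tv_T(\Delta)\ge8\beta\sigma^4/\Delta^4$ for all $\Delta$ in a dense $G_\delta$ subset of $I$.
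\end{enumerate}
\end{theorem}

The proof integrates a sequential Cram\'er--Rao inequality \citep{wolfowitz} over $\Delta$. For $\beta=1$, the constant in (b) agrees with the limiting variance of the pull count found by \citet{typical}.

\section{Conclusion and AI Use Statement}

The lower bound of \citet{xu} gives the exact first-order cost of balanced sampling. Reducing the variance to $T^{-2+o(1)}$ doubles this cost, and the optimal variance is then of order $\log T/T^2$. An unstable Pareto set costs only an arbitrarily slowly growing factor. Our exact constants are asymptotic. The partitions refine slowly, so at moderate horizons Theorem~\ref{thm:finite} is the relevant guarantee. We report no simulations, and an efficient implementation of (T2) remains open.

This manuscript, including its proofs, was written by an AI system and has not been independently reviewed.

\appendix
\section{Proofs}\label{app}

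We begin with the reward class and the test statistic, which do not involve the policy. We then treat the sampling process and the upper bounds, and end with the lower bounds. The letter $C$ denotes finite constants that may change from line to line. They may depend on the model, the instance, $\beta$ and $(\omega_t)$, but not on times, sample sizes or partitions. We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item For $n$ i.i.d.\ draws from $P$, $\Prob(nD_\Pi(\widehat P_n\|P)>u)\le(n+1)^{\#\Pi}e^{-u}$ \citep[Theorem~11.2.1]{cover}.
\item $\KL$ is jointly convex, is jointly weakly lower semicontinuous, and does not increase under measurable maps. Also, $\KL(P\|Q)\ge\int f\,dP-\log\int e^f\,dQ$ for $P$-integrable $f$ \citep[Section~1.4]{dupuis}.
\item Martingale differences satisfy $\|\sum_sM_s\|_4^2\le C\sum_s\|M_s\|_4^2$ with $C$ absolute. This follows from the square function inequality \citep{burkholder} and Minkowski's inequality.
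\item If $\nu$ is obtained by replacing $P_i$ by $Q$, and the event $E$ is determined by the first $T$ rounds, then $\E_\mu N_i(T)\,\KL(P_i\|Q)\ge\Prob_\mu(E)\log(1/\Prob_\nu(E))-\log2$ \citep[Lemma~1]{kaufmann}.
\end{enumerate}

\subsection{Proofs for the Reward Class}

Translating a law can make a KL divergence infinite, and mixing it with another law can increase its variance proxy. The following construction avoids both problems.

\begin{lemma}[Moving the mean]\label{lem:move}
There is $\eps_0>0$, depending only on $d$, with the following property. Let $0<\eps\le\eps_0$, let $x,x'\in\M$ satisfy $|x-x'|\le\sigma\eps^3$, and let $Q\in\D(\{x\})$. Then there is $Q'\in\D(\{x'\})$ such that
\begin{align}
Q'(dy)&\ge(1-\eps)e^{-\eps^2|y-x|^2/(2\sigma^2)}\,Q(dy),\label{eq:dens}\\
Q'(A)&\ge e^{-2\eps}Q(A)^{1+\eps}\qquad\text{for every Borel set }A.\label{eq:sets}
\end{align}
\end{lemma}

\begin{proof}
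In this proof $C$ depends only on $d$, and $\eps$ is small in terms of $d$. Translate and rescale so that $x=0$ and $\sigma=1$. Write $v=x'$ and let $Y\sim Q$. Averaging the sub-Gaussian bound over $\lambda\sim\mathcal N(0,1/2)$ gives $\E e^{Y_r^2/4}\le\sqrt2$ for each coordinate $Y_r$. Hence $\E e^{|Y|^2/4}\le2d$. Define
\[
\psi(y)=(1-\eps)e^{-\eps^2|y|^2/2},\quad \alpha=1-\E\psi(Y),\quad u=-\alpha^{-1}\E[\psi(Y)(Y-v)],\quad Q'=\psi Q+\alpha\delta_{v+u}.
\]
Then $Q'$ is a probability law with mean $v$ that satisfies \eqref{eq:dens}, and $\eps\le\alpha\le2\eps$. Since $\E Y=0$, we have $|\E[\psi(Y)Y]|\le\eps^2\E|Y|^3/2$. Therefore $|u|\le C\eps$. We now check the sub-Gaussian bound for $Y'\sim Q'$ in a coordinate $r$.

\emph{Case $|\lambda|\le1/\eps$.} Put $h(s)=e^s-1-s\ge0$ and $G=e^{\lambda^2/2}-1\ge\lambda^2/2$. Since $Y'$ has mean $v$ and $\psi\le1-\eps$,
\begin{align*}
\E e^{\lambda(Y'_r-v_r)}-1=\E h(\lambda(Y_r'-v_r))&\le(1-\eps)\,\E h(\lambda(Y_r-v_r))+\alpha h(\lambda u_r)\\
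&\le(1-\eps)\big[Ge^{-\lambda v_r}+h(-\lambda v_r)\big]+\alpha h(\lambda u_r).
\end{align*}
Here $|\lambda v_r|\le\eps^2$ and $|\lambda u_r|\le C$. Thus $h(-\lambda v_r)\le\eps^6\lambda^2$ and $\alpha h(\lambda u_r)\le C\eps^3\lambda^2$. The right side is at most $(1-\eps+C\eps^2)G\le G$.

\emph{Case $|\lambda|>1/\eps$.} We have $-\eps^2|y|^2/2\le-sy_r+s^2/(2\eps^2)$ for every real $s$. Taking $s=\lambda\eps^2/(1+\eps^2)$ gives
\[
\E\big[\psi(Y)e^{\lambda(Y_r-v_r)}\big]\le(1-\eps)\exp\Big(\frac{\lambda^2}{2(1+\eps^2)}+|\lambda|\eps^3\Big)\le(1-\eps)e^{\lambda^2/2},
\]
because $|\lambda|\eps^3\le\lambda^2\eps^4$. The added atom contributes $\alpha e^{\lambda u_r}\le2\eps e^{C\eps^2\lambda^2}\le\eps e^{\lambda^2/2}$. Hence $Q'\in\D(\{x'\})$.

Finally, let $Q(A)>0$. Jensen's inequality for the convex function $s\mapsto s^{-2\eps^2}$ gives
\[
Q'(A)\ge(1-\eps)Q(A)\,\E\big[e^{|Y|^2/4}\mid Y\in A\big]^{-2\eps^2}\ge(1-\eps)(2d)^{-2\eps^2}Q(A)^{1+2\eps^2},
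\]
which implies \eqref{eq:sets}.
\end{proof}

The entropy of $\widehat P_{i,n}$ on any partition is at most $\log n$. So \eqref{eq:sets} has the following consequence. If $\eps\le\eps_0$ and each point of $E\subseteq\M$ is within $\sigma\eps^3$ of some point of $\Ou$, then
\begin{equation}\label{eq:compare}
L_{i,n}(\Ou)\le(1+\eps)L_{i,n}(E)+\eps n(2+\log n).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
(a) Let $E$ have closure $\overline\Ou$, and let $Q\in\D(\{x\})$ with $x\in\overline\Ou$. Choose $x'\in E$ within $\sigma\eps^3$ of $x$. By \eqref{eq:dens},
\[
\KL(P_i\|Q')\le\KL(P_i\|Q)-\log(1-\eps)+\frac{\eps^2}{2\sigma^2}\int|y-x|^2P_i(dy).
\]
Letting $\eps\to0$ shows that the infima over $\D(E)$ and $\D(\overline\Ou)$ agree.

(b) Applying (F2) with $f(y)=\lambda(y^{(r)}-x^{(r)})$ gives $\KL(P_i\|Q)\ge|\mu_i-x|^2/(2\sigma^2)$ for $Q\in\D(\{x\})$. If $j$ attains $\Delta_i$, each $x\in\Ou$ has a coordinate with $x^{(r)}>\mu_j^{(r)}\ge\mu_i^{(r)}+\Delta_i$. Hence $\rho_i\ge\Delta_i$. If $\rho_i=0$, then $P_i\in\D(\overline\Ou)$, and $\kappa_i=0$ by (a).

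(c) Let $E$ be the set of means allowed in the definition of $\kappa_i^{\rm KL}$. In a separated instance a Pareto optimal arm exceeds every other arm in some coordinate, so $E\subseteq\Ou$. Conversely, move arm $i$ to a point $x\in\Ou$ with $x^{(r)}\ne\mu_j^{(r)}$ for all $j$ and $r$. Then:
\begin{itemize}
\item arm $i$ exceeds every other arm in some coordinate;
\item every other dominated arm remains strictly below a member of $\Astar$ in all coordinates;
\item a member of $\Astar$ either lies strictly below $x$ in all coordinates, or still exceeds every other arm in some coordinate.
\end{itemize}
The new instance is therefore separated, and $x\in E$. Such points are dense in $\Ou$, which is relatively open in $\M$. Now apply (a).
\end{proof}

\subsection{Proof for the Test Statistic}

Fix $i\notin\Astar$ and suppose that $\Ou\ne\varnothing$. Let $X_1,X_2,\dots$ be the tape of arm $i$, and drop the index $i$ from $P_i$, $\widehat P_{i,n}$ and $\kappa_i$. Put $L(0,\Pi)=0$ and
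\[
L(n,\Pi)=\inf_{Q\in\D(\Ou)}nD_\Pi(\widehat P_n\|Q),\qquad L_n=L(n,\Pi_n),\qquad w(y)=\log2+\max_{x\in\M}\frac{|y-x|^2}{\sigma^2}.
\]
All moments of $w(X_1)$ are finite. By (F2), refining $\Pi$ cannot decrease $L(n,\Pi)$.

\begin{lemma}\label{lem:stat}
For all $n\ge1$ and all finite Borel partitions $\Pi$:
\begin{enumerate}[label=(\alph*)]
\item $L(n,\Pi)\le L(n-1,\Pi)+w(X_n)$;
\item $\E\exp\{L(n-1,\Pi)-L(n,\Pi)\}\le\exp(1)$, and $\E L(n-1,\Pi)\le\frac{n-1}n\E L(n,\Pi)+\frac{\#\Pi}n$;
\item $\|L(n,\Pi)-\E L(n,\Pi)\|_4\le C\sqrt n$.
\end{enumerate}
Moreover, $\kappa<\infty$ and $\E L_n/n\to\kappa$.
\end{lemma}

\begin{proof}
(a) Given $x\in\Ou$ and $y\in\mathbb R^d$, let $a=|y-x|/\sigma$, $p=e^{-a^2}/2$, and
\[
Q_y=p\delta_y+p\delta_{2x-y}+(1-2p)\delta_x .
\]
Each coordinate of $Q_y$ is symmetric about its mean. For $k\ge1$, its $2k$th central moment is at most $\sigma^{2k}e^{-a^2}a^{2k}\le\sigma^{2k}k!\le\sigma^{2k}(2k-1)!!$, which is the Gaussian moment. Thus $Q_y\in\D(\{x\})$ and $Q_y(\{y\})\ge e^{-w(y)}$. The class $\D(\{x\})$ is convex. For any $Q$ in it, joint convexity gives
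\[
nD_\Pi\Big(\widehat P_n\,\Big\|\,\tfrac{n-1}nQ+\tfrac1nQ_{X_n}\Big)\le(n-1)D_\Pi(\widehat P_{n-1}\|Q)+w(X_n).
\]
Take the infimum over $x$ and $Q$. In particular, $L(n,\Pi)\le\sum_{s\le n}w(X_s)$.

(b) Let $L^{(s)}$ be the statistic computed on $\Pi$ from $X_1,\dots,X_n$ with $X_s$ deleted. Let $n_A$ be the number of these $n$ observations in the cell $A$. Fix $Q\in\D(\Ou)$ with $L_Q=nD_\Pi(\widehat P_n\|Q)<\infty$. Write $f(k)=(k-1)\log\frac k{k-1}$ and $f(1)=0$, so that $1-1/k\le f(k)\le1$. If $X_s\in A$, using the same $Q$ for the reduced sample gives
\[
L^{(s)}-L_Q\le f(n)-f(n_A)+\log\frac{nQ(A)}{n_A}\le\frac1{n_A}+\log\frac{nQ(A)}{n_A}.
\]
We average this inequality over $s$, once after exponentiating and once directly:
\[
\frac1n\sum_s\exp\{L^{(s)}-L_Q\}\le\exp(1)\sum_AQ(A)=\exp(1),\qquad
\frac1n\sum_sL^{(s)}\le L_Q+\frac{\#\Pi}n-\frac{L_Q}n.
\]
Let $L_Q$ decrease to $L(n,\Pi)$ and take expectations. Each $L^{(s)}$ has the same joint law with $L(n,\Pi)$ as $L^{(n)}=L(n-1,\Pi)$ does, and (b) follows.

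(c) Part (a) bounds the positive part of $L(n,\Pi)-L^{(s)}$, and the first inequality in (b) bounds its negative part. Hence $\|L(n,\Pi)-L^{(s)}\|_4\le C$. Since $L^{(s)}$ does not depend on $X_s$, the $s$th Doob martingale difference of $L(n,\Pi)$ equals that of $L(n,\Pi)-L^{(s)}$. Its $L^4$ norm is therefore at most $2C$, and (F3) applies.

\emph{The limit.} For $Q\in\D(\Ou)$ with $\KL(P\|Q)<\infty$, bounding KL by $\chi^2$ gives
\[
\E L_n/n\le\E D_{\Pi_n}(\widehat P_n\|P)+D_{\Pi_n}(P\|Q)\le\#\Pi_n/n+\KL(P\|Q).
\]
Hence $\limsup\E L_n/n\le\kappa$.

For the other direction we use weak compactness, as \citet{ram} do for sequential tests. The class $\D(\overline\Ou)$ has uniformly sub-Gaussian tails, so it is tight and means converge along weak limits. The exponential moment bounds pass to such limits by Fatou's lemma. The class is therefore weakly compact. Almost surely $\widehat P_n\to P$ weakly. Fix such a path, and choose $Q_n\in\D(\Ou)$ with $nD_{\Pi_n}(\widehat P_n\|Q_n)\le L_n+1$. Pass to a subsequence along which $L_n/n$ tends to its lower limit and $Q_n\to Q\in\D(\overline\Ou)$.

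Let $\phi_n$ send each cell of $\Pi_n$ to one of its points. Then $\phi_n$ tends to the identity uniformly on compact sets. By tightness, the images of $\widehat P_n$ and $Q_n$ under $\phi_n$ converge to $P$ and $Q$. The divergence between these images is $D_{\Pi_n}(\widehat P_n\|Q_n)$. By (F2) and Lemma~\ref{lem:kappa}(a), $\liminf L_n/n\ge\KL(P\|Q)\ge\kappa$. Fatou's lemma now gives $\kappa\le\liminf\E L_n/n\le\E w(X_1)<\infty$.
\end{proof}

\subsection{Proof for Arm Pulls and Imbalance}

For $t\ge2K$, let $\mathcal E_t$ be the event that for all arms $i$ and all $n\ge2$,
\[
|\operatorname{mean}(\widehat P_{i,n})-\mu_i|<c_t(n)\qquad\text{and}\qquad nD_{\Pi_n}(\widehat P_{i,n}\|P_i)\le\ell_t+g(n).
\]
These events increase with $t$. Let $S$ be the first $t\ge2K$ at which $\mathcal E_t$ holds. The sub-Gaussian tail bound and (F1) give, for $t\ge2K$,
\begin{equation}\label{eq:S}
\Prob(S>t)\le Ke^{-\ell_t}\sum_{n\ge2}\Big(\frac1{2n^2}+\frac1{(n+1)^2}\Big)\le\frac K{(t\log^3t)^{\beta}} .
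\end{equation}
We will use two observations repeatedly. First, if $t\ge S$ and $\mu_i\in\Ou_{t,i}$, then arm $i$ passes (T1), and it passes (T2) with $Q=P_i$. Second, $2c_{t,j}\le\xi_t$ whenever $N_j(t)\ge t/(2K)$. Therefore, for $t\ge S$,
\begin{equation}\label{eq:flag}
b_r-\mu_j^{(r)}<\xi_t\ \text{ in flagged coordinates},\qquad \theta_{t,j}^{(r)}<\mu_j^{(r)}\ \text{ in all others}.
\end{equation}
In both cases $\theta_{t,j}^{(r)}>\mu_j^{(r)}-2c_{t,j}$. Write $\underline N(t)=\min_{j\in\Astar}N_j(t)$.

\begin{lemma}\label{lem:bal}
Suppose that on some trajectory all Pareto optimal arms pass the tests at every time $t\ge U$, where $U\ge2K$. Then $N_{A_{t+1}}(t)\le\underline N(t)$ for $t\ge U$. For $T\ge2KU$, we have $\underline N(T)\ge T/(2K)$ and
\begin{equation}\label{eq:bal}
B_T\le T\F_T\le(B_T+m)\Big(1+\frac{2K(B_T+m)}T\Big).
\end{equation}
If in addition $B_T+m\le T/2$, then $T\F_T\le2(B_T+m)$.
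\end{lemma}

\begin{proof}
The first claim restates the selection rule. It implies $N_a(T)\le\max\{U,\underline N(T)+1\}$ for every arm $a$. The largest count is at least $T/K>U$. Hence $\underline N(T)\ge\max_aN_a(T)-1\ge T/(2K)$, and so $J=T-m\underline N(T)\le B_T+m$. Both upper bounds now follow from
\[
T\F_T\le T\log\frac T{T-J}\le\frac{TJ}{T-J}=J+\frac{J^2}{m\underline N(T)}.\qedhere
\]
\end{proof}

\subsection{Proof for the Finite-time Bound}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $U=\max\{S,t_1\}$ and $t\ge U$. For $i\in\Astar$ and $j\ne i$, choose $r$ with $\mu_i^{(r)}-\mu_j^{(r)}\ge\eta_\mu\ge\xi_t$. By \eqref{eq:flag} this coordinate of $j$ is not flagged, and $\theta_{t,j}^{(r)}<\mu_i^{(r)}$. Thus $\mu_i\in\Ou_{t,i}$, and Lemma~\ref{lem:bal} applies.

Suppose that a dominated arm $i$ is pulled in round $t+1\le T$. Let $j\in\Astar$ attain $\Delta_i$. Then $N_j(t)\ge N_i(t)$, so $c_{t,j}\le c_{t,i}$. Every $x\in\Ou_{t,i}$ has a coordinate with
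\[
x^{(r)}>\theta^{(r)}_{t,j}>\mu_j^{(r)}-2c_{t,i}>\widehat\mu_{t,i}^{(r)}+\Delta_i-3c_{t,i}.
\]
Test (T1) therefore forces $\Delta_i\le6c_{t,i}$, which gives $N_i(t)\le72\sigma^2\Lambda_T/\Delta_i^2$. Summing over dominated arms yields $B_T+m\le U+H_T$.

Let $u=\lfloor T/(2K)\rfloor\ge t_1$, and note that $T\le3Ku\le u^3$. On $\{S\le u\}$ we have $T\ge2KU$ and $U+H_T\le T/2$, so $T\F_T\le2(U+H_T)$. Otherwise we use $\F_T\le\log T$. By \eqref{eq:S},
\[
\E(S-t_1)_+^\beta\le\sum_{t\ge4}\frac{\beta K}{t\log^{3\beta}t}\le\frac{\beta K}{3\beta-1}\le\frac K2,\qquad
\Prob(S>u)^{1/\beta}\log T\le\frac{3K}{u\log^2u}\le\frac{5K^2}T.
\]
In particular $\|U\|_\beta\le t_1+K/2$. Minkowski's inequality gives $T\|\F_T\|_\beta\le2H_T+2t_1+K+5K^2$. The argument is unchanged if (T2) is omitted.
\end{proof}

\subsection{Proof for the Expected Unfairness and Variance}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
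By Lemma~\ref{lem:kappa}(b), every $\rho_i$ is positive. Choose a deterministic $t_\mu\ge2K$ such that, for $t\ge t_\mu$, $\xi_t$ is smaller than every positive number among the $b_r-\mu_j^{(r)}$ and the $\rho_i/2$. Set $U=\max\{S,t_\mu\}$ and $V=2KU$. By \eqref{eq:S},
\begin{equation}\label{eq:V}
\Prob(V>t)\le C(t\log^3t)^{-\beta}\quad(t\ge2),\qquad\text{and hence}\quad\E V^\beta<\infty.
\end{equation}
Below, $T$ exceeds a sufficiently large deterministic threshold.

\emph{Step 1: Pareto optimal arms stay active.} Let $t\ge U$. By \eqref{eq:flag}, a coordinate is flagged only if $\mu_j^{(r)}=b_r$. Thus $\theta_{t,j}\le\mu_j$, with strict inequality wherever $\mu_j^{(r)}<b_r$. Let $i\in\Astar$ and $j\ne i$. Either $\mu_i$ exceeds $\mu_j$ in some coordinate, or $\mu_i=\mu_j\ne b$. In both cases $\mu_i$ exceeds $\theta_{t,j}$ in some coordinate. Hence $\mu_i\in\Ou_{t,i}$, and Lemma~\ref{lem:bal} applies.

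\emph{Step 2: the region is learned.} Fix $i\notin\Astar$ and $t\ge V$. We claim that
\begin{equation}\label{eq:sand}
\Ou\subseteq\Ou_{t,i},\qquad\text{and each }x\in\Ou_{t,i}\text{ is within }\xi_t\text{ of some point of }\Ou .
\end{equation}
The inclusion follows from $\theta_{t,j}\le\mu_j$. For the second claim, let $x\in\Ou_{t,i}$, and let $x'$ have coordinates $\min\{x^{(r)}+\xi_t,b_r\}$. Given $j\in\Astar$, choose $r$ with $x^{(r)}>\theta^{(r)}_{t,j}$. This coordinate of $j$ is not flagged, although $N_j(t)\ge t/(2K)$. Hence $\mu_j^{(r)}<\widehat\mu_{t,j}^{(r)}+c_{t,j}<b_r$. Also $x^{(r)}+\xi_t>\mu_j^{(r)}$. So $x'\in\Ou$, which proves \eqref{eq:sand}.

If $\Ou=\varnothing$, then $\Ou_{t,i}=\varnothing$, so arm $i$ fails (T1) and $N_i(T)\le\min\{V,T\}$. In this case we set $n_{i,T}=Y_{i,T}=0$ and go to Step~6. Otherwise, (T1) and \eqref{eq:sand} imply $\rho_i\le4c_{t,i}+\xi_t$, so $c_{t,i}\ge\rho_i/8$. Consequently,
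\begin{equation}\label{eq:crude}
N_i(t)\le\max\{V,\,C\log t\}\qquad\text{for all }t\ge2K .
\end{equation}

\emph{Step 3: a deterministic target.} In the notation of Lemma~\ref{lem:stat}, put $z_n=\E L_n-g(n)$. Then $z_n/n\to\kappa\in(0,\infty)$. Since $L_{n-1}\le L(n-1,\Pi_n)$, part (b) of that lemma gives
\[
z_n-z_{n-1}\ge\E L_n/n-n^{-1/2}-\big(g(n)-g(n-1)\big),
\]
and the right side tends to $\kappa$. Choose $n_0$ such that $z_n-z_{n-1}\ge\kappa/2$ for $n>n_0$. Let $n_T=n_{i,T}$ be the least $n\ge n_0$ with $z_n\ge\ell_T$. Then $n_T\sim\beta\log T/\kappa$, and
\begin{equation}\label{eq:z}
z_n\ge\ell_T+\tfrac\kappa2(n-n_T)\quad(n\ge n_T),\qquad z_n\le\ell_T-\tfrac\kappa2(n_T-n)+C\quad(1\le n<n_T).
\end{equation}
Put $q=\lceil\sqrt{n_T}\rceil$, $\mathcal G=\{V\le n_T\}$ and $Y_{i,T}=|N_i(T)-n_T|\ind_{\mathcal G}$. On $\mathcal G$, every dominated arm has at most $C\log T$ pulls, by \eqref{eq:crude}. In particular $Y_{i,T}\le C\log T$.

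\emph{Step 4: the upper tail.} Let $t_0=\lceil\log^{13}T\rceil$ and $\eps=\log^{-2}T$. Then $\xi_t\le\sigma\eps^3$ for all $t\ge t_0$. On $\mathcal G$, we have $V\le t_0$, and \eqref{eq:crude} gives $N_i(t_0)\le n_T$.

Suppose that $\mathcal G$ holds and $N_i(T)>n$, where $n=n_T+kq$ and $k\ge1$. Then $n\le C\log T$, and there is $t\in[t_0,T)$ with $N_i(t)=n$ and $A_{t+1}=i$. Test (T2), \eqref{eq:sand} and \eqref{eq:compare} give
\[
L_n\le(1+\eps)(\ell_T+g(n))+\eps n(2+\log n)\le\ell_T+g(n)+1.
\]
By \eqref{eq:z}, $L_n-\E L_n\le1-\kappa kq/2$. Since $n\le Cq^2$, Lemma~\ref{lem:stat}(c) and Markov's inequality yield
\begin{equation}\label{eq:up}
\Prob\big(\mathcal G,\ N_i(T)>n_T+kq\big)\le Ck^{-4}.
\end{equation}

\emph{Step 5: the lower tail.} Suppose that $\mathcal G$ holds and $N_i(T)<n_T$. Since $B_T\le C\log T$, some Pareto optimal arm is pulled in a round $t+1$ with $T/2\le t<T$. Its count is at least $T/(4K)$, which exceeds $n=N_i(t)$. So arm $i$ is not active at time $t$.

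If (T1) failed, the inclusion in \eqref{eq:sand} would give $3c_{t,i}<c_{t,i}+\rho_i$. By Lemma~\ref{lem:kappa}(b) we would then have $n>8\sigma^2\ell_t/\rho_i^2\ge4\ell_t/\kappa>n_T$, which is false. So (T2) fails. As $L_n\ge L_{i,n}(\Ou_{t,i})$ and $\ell_t\ge\ell_T-C$, we conclude that
\begin{equation}\label{eq:cross}
L_n\ge\ell_T+g(n)-C\qquad\text{for some }n\le N_i(T).
\end{equation}

We bound the probability of such an early crossing in blocks of length $q$. Let $k\ge1$ satisfy $u=n_T-kq\ge1$, and put $v=\max\{u-q,0\}$. For all $v<n\le u$, refinement and Lemma~\ref{lem:stat}(a) give
\[
L_n\le L(n,\Pi_u)\le W_k:=L(v,\Pi_u)+\sum_{v<s\le u}w(X_s).
\]
Jensen's inequality and Lemma~\ref{lem:stat}(b) give $\E L(v,\Pi_u)\le\E L_u+q$. Hence $\E W_k\le\E L_u+Cq$. Part (c) and Minkowski's inequality give $\|W_k-\E W_k\|_4\le Cq$. Also $g(n)\ge g(u)-Cq$. If the inequality in \eqref{eq:cross} holds for some $n\in(v,u]$, then by \eqref{eq:z},
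\[
W_k-\E W_k\ge\ell_T-z_u-Cq\ge(\kappa k/2-C)q .
\]
This event has probability at most $Ck^{-4}$. Summing over the blocks with index at least $k$ gives
\begin{equation}\label{eq:down}
\Prob\big(\mathcal G,\ N_i(T)\le n_T-kq\big)\le Ck^{-3}.
\end{equation}
By \eqref{eq:up} and \eqref{eq:down}, $\Prob(Y_{i,T}>kq)\le Ck^{-3}$ for all $k\ge1$. Therefore $\E Y_{i,T}^2\le Cq^2\le C\log T$.

\emph{Step 6: moments of unfairness.} Outside $\mathcal G$ we have $\log T\le CV$, so both $N_i(T)$ and $n_{i,T}$ are at most $C\min\{V,T\}$. Thus, on every trajectory and also when $\Ou=\varnothing$,
\begin{equation}\label{eq:path}
|N_i(T)-n_{i,T}|\le Y_{i,T}+C\min\{V,T\}.
\end{equation}
Taking expectations gives $\E N_i(T)/\log T\to\beta/\kappa_i$.

Let $Y_T=\sum_{i\notin\Astar}Y_{i,T}$ and $s_T=\sum_{i\notin\Astar}n_{i,T}$, so that $s_T/\log T\to\beta\Cstar$. If $V\le T$, then \eqref{eq:bal} and \eqref{eq:crude} give $0\le T\F_T-B_T\le m+C(V+\log T)^2/T\le CV$. If $V>T$, we use $\F_T\le\log T$. Together with \eqref{eq:path}, this yields
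\begin{equation}\label{eq:final}
|T\F_T-s_T|\le Y_T+C\min\{V,T\}+T\log T\cdot\ind\{V>T\}.
\end{equation}
By \eqref{eq:V}, the last two terms are bounded in $L^\beta$. The ratio $Y_T/\log T$ is uniformly bounded and tends to zero in $L^2$, so it tends to zero in $L^\beta$. This proves the convergence in \eqref{eq:main}. Finally, squaring \eqref{eq:final} and using \eqref{eq:V} gives
\[
T^2\Var(\F_T)\le C\log T+C\sum_{t=2}^T\frac{t^{1-\beta}}{\log^3t}+CT^{2-\beta}\log^{2-3\beta}T\le C\log T+\frac{CT^{2-\beta}}{\log T}.\qedhere
\]
\end{proof}

\subsection{Proof for Zero Separation}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Let $\gamma$ be the least positive number among the $|\mu_i^{(r)}-\mu_j^{(r)}|$, with $\gamma=\infty$ if there is none. Since $\Lambda_t/(\omega_t\log t)\to0$, we may enlarge $t_\mu$ so that $4c_t(n)<\gamma$ whenever $t\ge t_\mu$ and $\omega_t\log t\le n\le t$. Define $U$ and $V$ as before.

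Let $t\ge U$, and suppose that arms $i$ and $j$ both have at least $\omega_t\log t$ pulls. Put $c=c_{t,i}+c_{t,j}<\gamma/2$. Each empirical difference $\widehat\mu^{(r)}_{t,j}-\widehat\mu^{(r)}_{t,i}$ has error less than $c$. It is therefore above $c$, inside $(-c,c)$, or below $-c$, according to whether the true difference is positive, zero, or negative. So the two inequalities in (T3) hold exactly when $j$ dominates $i$.

Pareto optimal arms thus pass (T3). They pass the other tests by Step~1, which did not use $\Cstar<\infty$. Hence Lemma~\ref{lem:bal} applies. A dominated arm pulled in round $t+1>U$ has no more pulls than a Pareto optimal arm that dominates it. Since it passes (T3), it has fewer than $\omega_t\log t$ pulls. Therefore $B_T+m\le U+K(\omega_T\log T+1)$. As $B_T+m\le T$, \eqref{eq:bal} gives
\[
T\F_T\le C(U+\omega_T\log T)+T\log T\cdot\ind\{V>T\},
\]
and the first claim follows from \eqref{eq:V}.

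In the rest of the proof of Theorem~\ref{thm:main}, only Step~5 uses the reason for an arm being inactive. There $N_i(t)<n_T<\omega_t\log t$ for large $T$, so arm $i$ passes (T3), and the argument is unchanged.
\end{proof}

\subsection{Proofs for the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $i\notin\Astar$ and $Q\in\D(\Ou)$ with $\KL(P_i\|Q)<\infty$. Let $\nu$ be the instance with $P_i$ replaced by $Q$, in which arm $i$ is Pareto optimal. For the first claim we consider only those $Q$ for which $\nu$ is separated. By Lemma~\ref{lem:kappa}(c), this does not change the infimum of $\KL(P_i\|Q)$.

As in \citet{xu}, consider $E=\{N_i(T)\le T/(2K)\}$. Under $\mu$, the complement of $E$ implies $\F_T\ge1/(2K)$, so $\Prob_\mu(E)\to1$. Under $\nu$, the target share of arm $i$ is at least $1/K$, and Pinsker's inequality gives $\F_T\ge1/(2K^2)$ on $E$. Hence $\Prob_\nu(E)\le T^{-\beta+o(1)}$. By (F4),
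\[
\E_\mu N_i(T)\,\KL(P_i\|Q)\ge(\beta-o(1))\log T .
\]
Optimizing over $Q$ gives the bound for arm $i$. Summing over $i$ and using $T\F_T\ge B_T$ gives the bound on unfairness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Put $G_T(\Delta)=T\E_\Delta\F_T$. The laws of the first $T$ rounds are mutually absolutely continuous as $\Delta$ varies. In both parts, for large $T$, $G_T$ is finite at one point and positive at one point; in (a) the latter follows from \eqref{eq:xu}. Hence $\F_T\le\log T$ almost surely and $G_T>0$, throughout $I$.

Under $\Delta$, let $M_T$ be the sum of the noise variables $Z$ over the pulls of arm~1 up to time $T$. It is a martingale, so $\E_\Delta M_T=0$ and $\E_\Delta M_T^2=\E_\Delta N_1(T)\le G_T(\Delta)$. The likelihood ratio of $\Delta+h$ to $\Delta$ is
\[
\exp\Big(-\frac{hM_T}\sigma-\frac{h^2N_1(T)}{2\sigma^2}\Big).
\]
Since $|M_T|$ is at most a sum of $T$ absolute values of standard Gaussians, dominated convergence applies. It shows that $v_T$ is continuous and that $G_T'(\Delta)=-\sigma^{-1}\operatorname{Cov}_\Delta(T\F_T,M_T)$. By the Cauchy--Schwarz inequality, $|(\sqrt{G_T})'|\le\sqrt{v_T\log T}/(2\sigma)$. The mean value theorem gives, for $\Delta<\Delta'$,
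\begin{equation}\label{eq:cr}
\max_{[\Delta,\Delta']}v_T\ge\frac{4\sigma^2}{(\Delta'-\Delta)^2}\left(\sqrt{\frac{G_T(\Delta)}{\log T}}-\sqrt{\frac{G_T(\Delta')}{\log T}}\right)^2 .
\end{equation}

(a) Choose $\Delta<\Delta'$ such that $2\sigma^2/\Delta^2>\limsup_TG_T(\Delta')/\log T$. Then apply \eqref{eq:xu} at $\Delta$ in \eqref{eq:cr}.

(b) The right side of \eqref{eq:cr} tends to $8\beta\sigma^4/(\Delta\Delta')^2$. For each large integer $k$, consider the open set
\[
\bigcup_{T\ge k}\big\{s\in I:\ s^4v_T(s)>(1-1/k)\,8\beta\sigma^4\big\}.
\]
It meets every interval $[\Delta,\Delta']\subset I$ with $1-1/k<(\Delta/\Delta')^2<1$, so it is dense. By Baire's theorem, the intersection of these sets is a dense $G_\delta$, and the claimed bound holds at each of its points.
\end{proof}

\end{document}
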